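\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Counting Proof of the Categorization Theorem\\
on Controllability of Boolean Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordered pair of states of a Boolean control network (BCN) is unreachable, transient, primitive or imprimitive, depending on how many time steps do, and how many do not, allow the first state to be steered to the second. Zhu, Gao, Liu and Gui characterized these four categories through path lengths and indices of imprimitivity in the state transition digraph. We give a short, self-contained proof of their theorem, for every BCN and every pair of states. It rests on a count: the number of residues modulo $d$ at which a state can be reached never drops along a transition, so it is constant on each strongly connected component. This count replaces both the Frobenius--Schur lemma and the assembly of many cycles into one walk. For a BCN with $N$ states, the proof also shows that the same data decide reachability at each individual time step $t\ge N^2$.
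\end{abstract}

\section{Introduction}

Boolean networks go back to Kauffman's work on gene regulation~\cite{kauffman}. When inputs are added, one obtains a Boolean control network (BCN), which the semi-tensor product turns into a matrix recursion~\cite{cheng}. In this setting, Zhao, Qi and Cheng~\cite{zhao} tested controllability by a single Boolean matrix, and Laschov and Margaliot~\cite{laschov} linked controllability in a fixed number of steps to primitivity.

Zhu, Gao, Liu and Gui~\cite{zglg} studied the fixed-time question for a single pair of states. They sorted the pairs into four categories, and their main result \cite[Theorem~3]{zglg}, restated below as Theorem~\ref{thm:main}, reads the category off a finite set of residues.

The closest earlier work that we know of concerns automata over one letter. Chrobak~\cite{chrobak} represented the lengths accepted by such an automaton by a short list of arithmetic progressions. To~\cite[Section~3]{to} repaired a gap in that proof, and his argument already gives, in another language, the description of long walks on which Theorem~\ref{thm:main} depends. Simpler constructions of Chrobak's normal form are due to Gawrychowski~\cite{gawrychowski} and Sawa~\cite{sawa}, and a weighted version appears in~\cite{almagor}. The existence of the normal form does not say which progressions occur, and that is what Theorem~\ref{thm:main} requires.

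The proofs in~\cite{zglg} and~\cite{to} produce a walk of prescribed length in two stages. First, they cite a result on the Frobenius coin problem (the Frobenius--Schur lemma~\cite{brualdi} in the case of~\cite{zglg}) to write the missing length as a nonnegative combination of cycle lengths. Second, they make sure that all these cycles can be joined to one path. The second stage is where the gap in~\cite{chrobak} lay.

In this paper, we remove both stages. We fix one cycle, of length $d$, and count the residues modulo $d$ at which each state can be reached. The count cannot vary within a strongly connected component, and this forces every residue that is needed to occur (Lemma~\ref{lem:count}). Repeating the one chosen cycle then gives the exact length. The proof relies on no cited result.

The new part is the proof, not the criterion, and two of its steps are borrowed. Deleting cycles from a walk is standard, and is done as in~\cite{chrobak,to,zglg}. Padding a short walk with copies of one cycle is familiar from exponent bounds such as Denardo's~\cite{denardo} and from work on the normal form~\cite{sawa,almagor}. We are not aware of an earlier use of Lemma~\ref{lem:count} for this purpose, but it is akin to two textbook facts: all states of a communicating class have the same period, and a submonoid of a finite group is a subgroup.

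Section~\ref{sec:problem} states the problem and fixes the graph terminology. Section~\ref{sec:main} contains the theorem, its proof, and a short proof of the companion result of~\cite{zglg} on components. Section~\ref{sec:example} works through an example, and Section~\ref{sec:end} concludes.

We use the following notations: $\mathbb{Z}^+$ -- the positive integers; $[a,b]$ -- the integers from $a$ to $b$; $\mathbb{Z}_d$ -- the integers modulo $d$; $R+h$ -- the translate of a set $R$ by $h$; $|R|$ -- the number of elements of $R$; $\delta_N^i$ -- the $i$th unit column vector of dimension $N$; $\Delta_N$ -- the set of these vectors; $\ltimes$ -- the semi-tensor product. The greatest common divisor (gcd) of the empty set is $0$.

\section{Problem Formulation and Backgrounds}\label{sec:problem}

\subsection{Problem formulation}

Consider a BCN with $n$ state variables and $m$ inputs, in its algebraic form~\cite{cheng}
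\begin{equation}\label{eq:bcn}
x(t+1)=L\ltimes u(t)\ltimes x(t).
\end{equation}
Here $N=2^n$, $M=2^m$, $x(t)\in\Delta_N$, $u(t)\in\Delta_M$, and $L$ is an $N\times NM$ matrix with columns in $\Delta_N$. Let $\mathcal{M}$ be the Boolean sum of the matrices $L\ltimes u$ over $u\in\Delta_M$. The \emph{controllability matrix} $\mathcal{F}$ is the Boolean sum of the first $N$ Boolean powers of $\mathcal{M}$.

The \emph{set of reachable time steps} $\rho(i,j)$ consists of the $t\in\mathbb{Z}^+$ for which some inputs lead from $x(0)=\delta_N^i$ to $x(t)=\delta_N^j$. Its complement in $\mathbb{Z}^+$ is $\sigma(i,j)$. These two sets cannot both be finite.

\begin{problem}[\cite{zglg}]\label{prob}
For each pair $(\delta_N^i,\delta_N^j)$, find its category $\mathcal{C}_{ji}$, which equals
\begin{itemize}
\item $0$ (unreachable) if $\rho(i,j)$ is empty;
\item $1$ (transient) if $\rho(i,j)$ is nonempty and finite;
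\item $2$ (primitive) if $\sigma(i,j)$ is finite;
\item $3$ (imprimitive) if both sets are infinite.
\end{itemize}
\end{problem}

\subsection{Backgrounds}

Only definitions are needed. The \emph{state transition digraph} $G$ has nodes $1,\dots,N$, and an edge $i\to j$ whenever some input takes $\delta_N^i$ to $\delta_N^j$, that is, whenever $\mathcal{M}_{ji}=1$. The length $l(w)$ of a walk $w$ is its number of edges. Thus $\rho(i,j)$ is the set of positive lengths of walks from $i$ to $j$, and $\mathcal{F}_{ji}=1$ exactly when $\rho(i,j)$ meets $[1,N]$.

A \emph{path} is a walk with distinct nodes; a single node is a path of length $0$. We write $P_{ij}$ for the set of paths from $i$ to $j$. A \emph{cycle} is a closed walk of positive length whose nodes are distinct apart from its two ends.

The \emph{strongly connected components} (SCCs) are the classes of mutually reachable nodes. Each cycle lies in one SCC. Contracting each SCC to a node and dropping loops gives the \emph{condensation digraph}.

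The \emph{index of imprimitivity} of an SCC is the gcd of the lengths of its cycles, and is $0$ if it has none. Let $\eta(v)$ be the index of the SCC containing $v$. Then $\eta(v)>0$ exactly when $v$ lies on a cycle, because a shortest closed walk of positive length at $v$ is a cycle. For a path $p$, let $\eta(p)$ be the gcd of $\eta(v)$ over the nodes $v$ of $p$.

\section{Main Results}\label{sec:main}

\subsection{Main theorem}

We first recall the quantities of~\cite{zglg}. Fix $i$ and $j$, and number from $1$ to $K$ the paths of the condensation digraph from the SCC of $i$ to the SCC of $j$. Each $p\in P_{ij}$ runs through the SCCs of exactly one of them, which splits $P_{ij}$ into classes $P_{ij}^1,\dots,P_{ij}^K$. Let $\eta_{ij}^k$ be the gcd of the indices of the SCCs on the $k$th path. Let $\bar\eta_{ij}$ be the least common multiple of the nonzero $\eta_{ij}^k$, or $1$ if there are none. (The omission of zeros is tacit in~\cite{zglg}.) If $\eta_{ij}^k>0$, put
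\begin{align*}
\pi_{ij}^k&=\{\,l(p)\bmod\eta_{ij}^k \mid p\in P_{ij}^k\,\},\\
\tilde\pi_{ij}^k&=\{\,a+b\,\eta_{ij}^k \mid a\in\pi_{ij}^k,\ b\in[0,\bar\eta_{ij}/\eta_{ij}^k-1]\,\}.
\end{align*}
If $\eta_{ij}^k=0$, both sets are empty. Finally, put $\bar\pi_{ij}=\bigcup_k\tilde\pi_{ij}^k$.

\begin{theorem}[{\cite[Theorem~3]{zglg}}]\label{thm:main}
For every BCN~\eqref{eq:bcn} and all $i,j\in[1,N]$,
\begin{enumerate}
\item $\mathcal{C}_{ji}=0$ if and only if $\mathcal{F}_{ji}=0$;
\item $\mathcal{C}_{ji}=1$ if and only if $\bar\pi_{ij}=\emptyset$ and $\mathcal{F}_{ji}=1$;
\item $\mathcal{C}_{ji}=2$ if and only if $\bar\pi_{ij}=[0,\bar\eta_{ij}-1]$;
\item $\mathcal{C}_{ji}=3$ if and only if $\bar\pi_{ij}\ne\emptyset$ and $\bar\pi_{ij}\ne[0,\bar\eta_{ij}-1]$.
\end{enumerate}
\end{theorem}

The first item is known from~\cite{zhao}, and we include its proof for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part I]
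In a shortest walk of positive length from $i$ to $j$, the nodes after the initial one are distinct, so its length is at most $N$. Hence $\rho(i,j)$ is nonempty exactly when it meets $[1,N]$. This is item~1).
\end{proof}

\subsection{Analysis and proof of Theorem~\ref{thm:main}}

The set $\tilde\pi_{ij}^k$, for $\eta_{ij}^k>0$, lists the members of $[0,\bar\eta_{ij}-1]$ that are congruent modulo $\eta_{ij}^k$ to the length of some $p\in P_{ij}^k$. For such a path, $\eta(p)=\eta_{ij}^k$ divides $\bar\eta_{ij}$. So an integer $t$ satisfies $(t\bmod\bar\eta_{ij})\in\bar\pi_{ij}$ exactly when
\begin{equation}\label{eq:crit}
\eta(p)>0\ \text{ and }\ \eta(p)\mid t-l(p)\quad\text{for some }p\in P_{ij}.
\end{equation}
The condensation digraph plays no further role. The following count is the heart of the proof.

\begin{lem}\label{lem:count}
Fix a node $z$ and an integer $d\ge1$. For each node $v$, let $R(v)\subseteq\mathbb{Z}_d$ be the set of residues of the lengths of walks from $z$ to $v$, length $0$ included. Then $R(v)$ is invariant under translation by every multiple of $\eta(v)$.
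\end{lem}

\begin{proof}
Extending a walk by an edge shows that
\begin{equation}\label{eq:edge}
R(v)+1\subseteq R(v')\quad\text{for every edge }v\to v'.
\end{equation}
So $|R(v)|$ never drops along an edge, and is therefore constant on each SCC. Consequently, \eqref{eq:edge} is an equality for every edge inside an SCC, and the sets $R(v)$ of one SCC are translates of each other. Going once around a cycle $c$ of that SCC shows that one of these sets, and hence each of them, is invariant under translation by $l(c)$. The integers that leave a set invariant form a subgroup of $\mathbb{Z}$. This subgroup contains all these lengths $l(c)$, so it contains every multiple of their gcd.
\end{proof}

\begin{prop}\label{prop:exact}
Let $t\ge N^2$. Then $t\in\rho(i,j)$ if and only if \eqref{eq:crit} holds, that is, if and only if $(t\bmod\bar\eta_{ij})\in\bar\pi_{ij}$.
\end{prop}

\begin{proof}
(Necessity). Take a walk of length $t$ from $i$ to $j$, and delete cycles from it, one at a time, until a path $p\in P_{ij}$ is left. Each deletion keeps the starting node of the cycle, so the set of SCCs visited never changes. Every deleted cycle thus lies in an SCC visited by $p$, and $\eta(p)$ divides $t-l(p)$. Since $l(p)<N\le t$, some cycle was deleted, and so $\eta(p)>0$.

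(Sufficiency). Let $p:v_0\to\dots\to v_r$ be as in~\eqref{eq:crit}. Let $z=v_s$ be its first node that lies on a cycle, let $c$ be a cycle through $z$, and apply Lemma~\ref{lem:count} with $d=l(c)$. Start from $0\in R(z)$ and follow $p$. We may add $1$ at each edge, by~\eqref{eq:edge}, and any multiple of $\eta(v)$ at each node $v$, by the lemma. Since $\eta$ vanishes at the nodes before $z$, we find that $R(j)$ contains the residue of every integer in
\[
r-s+\eta(v_s)\mathbb{Z}+\dots+\eta(v_r)\mathbb{Z}=l(p)-s+\eta(p)\mathbb{Z}.
\]
One of these integers is $t-s$. Hence some walk $w$ from $z$ to $j$ has $l(w)\equiv t-s\pmod d$.

Choose such a $w$ as short as possible. It never visits a node at two times that are congruent modulo $d$, since the part between them could be cut out. Thus $l(w)<Nd$. The $s$ nodes before $z$ are not on $c$, so $s+d\le N$ and
\[
s+l(w)<N(s+d)\le N^2\le t.
\]
Now follow $p$ up to $z$, go around $c$ exactly $(t-s-l(w))/d$ times, and finish along $w$. This walk has length $t$.
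\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part II]
Each residue modulo $\bar\eta_{ij}$ is taken by infinitely many $t\ge N^2$. By Proposition~\ref{prop:exact}, $\rho(i,j)$ is therefore finite exactly when $\bar\pi_{ij}=\emptyset$, and $\sigma(i,j)$ is finite exactly when $\bar\pi_{ij}=[0,\bar\eta_{ij}-1]$. Together with item~1) and the definitions in Problem~\ref{prob}, this gives items~2)--4).
\end{proof}

\begin{rmk}
The proof works for any digraph with $N$ nodes, strongly connected or not, and it treats all values of $K$ at once. The Frobenius--Schur lemma, which~\cite{zglg} takes as an input, comes out as a special case. Indeed, glue cycles of lengths $l_1,\dots,l_q$ at a single node $i=j$. Proposition~\ref{prop:exact} then says that every large multiple of $\gcd(l_1,\dots,l_q)$ is a nonnegative integer combination of $l_1,\dots,l_q$.
\end{rmk}

\begin{rmk}
Theorem~\ref{thm:main} needs only that Proposition~\ref{prop:exact} hold for all large $t$. For this, the estimate of $l(w)$ can be skipped, since there are finitely many paths $p$ and finitely many residues modulo $d$. No explicit threshold is given in~\cite{zglg}, and the argument in~\cite{to} gives $2N^2+N$. We do not claim that $N^2$ is sharp: the powers of a Boolean matrix of order $N$ are known to be periodic from the exponent $(N-1)^2+1$ on~\cite{schwarz}.
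\end{rmk}

\subsection{Dependence of the category on the components}

The second result of~\cite{zglg} is derived there from Theorem~\ref{thm:main} by a case analysis. It also follows directly from the definitions.

\begin{theorem}[{\cite[Theorem~4]{zglg}}]\label{thm:scc}
If $i$ and $i'$ lie in the same SCC, and $j$ and $j'$ lie in the same SCC, then $\mathcal{C}_{j'i'}=\mathcal{C}_{ji}$.
\end{theorem}

\begin{proof}
Choose walks from $i'$ to $i$ and from $j$ to $j'$, of total length $a\ge0$. Then $\rho(i,j)+a\subseteq\rho(i',j')$. So if $\rho(i,j)$ is nonempty, infinite, or cofinite in $\mathbb{Z}^+$, then $\rho(i',j')$ has the same property. The converse holds by symmetry, and these three properties determine the category.
\end{proof}

\section{Example}\label{sec:example}

We illustrate the count on the eight-state BCN used in~\cite{zglg}, which comes from~\cite{zllc}. Its transitions are
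\begin{gather*}
1\to2,\quad 1\to4,\quad 2\to5,\quad 3\to3,\quad 3\to4,\\
4\to5\to6\to4,\quad 6\to7,\quad 7\to8\to7.
\end{gather*}
The SCCs are $\{1\}$, $\{2\}$, $\{3\}$, $\{4,5,6\}$ and $\{7,8\}$, with indices $0$, $0$, $1$, $3$ and $2$.

For the pair $(\delta_8^1,\delta_8^7)$, take $p:1\to4\to5\to6\to7$, so that $\eta(p)=1$, $z=4$ and $d=3$. Then $R(4)=\{0\}$, $R(5)=\{1\}$ and $R(6)=\{2\}$. The edge $6\to7$ puts $0$ in $R(7)$. By Lemma~\ref{lem:count}, $R(7)$ is invariant under translation by $2$, so it is all of $\mathbb{Z}_3$. Repeating the cycle at node $4$ now gives every large length, and the pair is primitive.

For the pair $(\delta_8^1,\delta_8^4)$, the two paths have lengths $1$ and $4$, and both have $\eta(p)=3$. Hence $\bar\eta_{14}=3$ and $\bar\pi_{14}=\{1\}$, and the pair is imprimitive.

By Theorem~\ref{thm:scc}, one pair of states for each pair of SCCs is enough. With the SCCs in the order above, columns as sources and rows as targets, the categories are
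\[
\mathscr{C}=\begin{pmatrix}
0&0&0&0&0\\
1&0&0&0&0\\
0&0&2&0&0\\
3&3&2&3&0\\
2&2&2&2&3
\end{pmatrix}.
\]
The arXiv version of~\cite{zglg} lists $\bar\pi_{14}$ as $\{1,2\}$, and has $1$ in the last two entries of the third column. Those entries should be $2$, because the system can wait at node $3$ for any number of steps. These slips do not affect the theorem.

\section{Conclusions}\label{sec:end}

We have proved the categorization theorem of~\cite{zglg} in full by counting reachable residues modulo the length of one cycle. Because this count is constant on each SCC, neither the Frobenius--Schur lemma nor the assembly of several cycles into a walk is needed. The same argument shows that $\bar\pi_{ij}$ and $\bar\eta_{ij}$ determine exactly which time steps $t\ge N^2$ are reachable.

\end{document}
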